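# Sharp Eradication Bounds for Moving Sets in Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contaminated set expands with unit speed inside a planar island $V$, while a control clears an area of at most $M$ per unit time. Initially the whole island is contaminated. We prove that, among bounded convex islands of minimal width $h$, the equilateral triangle is the unique one that can be cleared with the least effort and, for every sufficient effort, in the least time. In particular, eradication on a convex island requires $M>\mu h$, where $\mu=0.7857\ldots$ is explicit and best possible. For isosceles triangles with base angles at most $\pi/3$, the eradication threshold and the minimum time are found in closed form. The equilateral case proves a conjecture of Bressan, Marchini and Staicu. Competing motions are only assumed to have finite perimeter.

## 1. Introduction

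Let $V\subset\mathbb R^2$ be a bounded open set, representing an island, and let $\Omega(t)\subseteq V$ be the region occupied by an invasive population at time $t$. In the model of [BCS, BBC, BMS], the control is the inward normal speed $\beta$ of the relative boundary, subject to
$$\int_{V\cap\partial\Omega(t)}\max\{1+\beta,0\}\,d\mathcal H^1\le M.\tag{1.1}$$
Two problems arise.

- **(EP) Eradication Problem.** Find a motion satisfying (1.1), with $\Omega(0)=V$ and $\Omega(T)=\emptyset$ for some $T>0$.
- **(MTP) Minimum Time Problem.** Find such a motion with $T$ as small as possible.

Call $M^*(V)$ the infimum of the values of $M$ for which (EP) is solvable. Bressan, Marchini and Staicu [BMS, Theorem 3.1] placed this threshold between two static invariants: the maximum $\kappa(V)$ of the relative isoperimetric profile, and the 1-width $K(V)$. They also proved that a motion using the full effort is time optimal if all its sets solve Dido's problem.

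This criterion does not apply to the equilateral triangle. For that domain, [BMS, Example 12.1] constructs a strategy which deliberately gives up part of the cleared region. For unit sides it succeeds when
$$M>M^\sharp=\frac{3\sqrt3-\pi}{6\ln(3\sqrt3/\pi)}\approx0.6805,$$
and it is conjectured there to be optimal. The necessary conditions in [BMS] cannot decide this, since they assume more regularity than minimizers are known to have.

We prove the conjecture, and show that $M^\sharp$ is the exact threshold. More generally, we solve both problems for isosceles triangles with base angles at most $\pi/3$. Our main theorem says that the equilateral triangle is extremal among all convex islands with the same minimal width, both for the threshold and for the minimum time. Letting $M\to\infty$, one recovers Pál's inequality [P] between area and minimal width.

The proof uses the perimeter as independent variable. For each level $p$ we estimate how long the perimeter must stay above $p$. The area balance links these crossing times by a Volterra inequality. On the whole island this inequality is not sharp at high levels. It becomes sharp on a smaller copy of the domain, whose position depends on the level and on the competing motion.

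The results are stated in Section 2, and the optimal strategy is described in Section 3. Section 4 introduces crossing times. Sections 5 and 6 contain the geometric estimates, which are used in Sections 7 and 8 to prove the theorems.

For a survey of moving set problems, see [Br]. Without geographical constraints, the case of a convex initial set is solved in [BBC]. The sweeping of planar domains by curves is studied in [AAR]. Recent static analogues of Pál's inequality appear in [FLS, Bo].

## 2. Admissible motions and main results

We write $|E|$ for area and $P(E;W)$ for the perimeter of $E$ in an open set $W$. As in [BMS, Definition 2.1], a set $\Omega\subset\,]0,T[\,\times V$ of finite perimeter, with inner normal $(\nu_0,\nu_x)$, is an **admissible motion** if
$$\int_{\partial^*\Omega\cap(]t_1,t_2[\times V)}\max\{|\nu_x|-\nu_0,0\}\,d\mathcal H^2\le M(t_2-t_1)\qquad\text{for }0\le t_1<t_2\le T.\tag{2.1}$$
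The slices $\Omega(t)$ are taken right continuous in $L^1$, and $\Omega(T)$ is the left limit. Integrating $|\nu_x|-\nu_0$ over a cylinder gives, for every open $W\subseteq V$,
$$|\Omega(t_1)\cap W|-|\Omega(t_2)\cap W|+\int_{t_1}^{t_2}P(\Omega(t);W)\,dt\le M(t_2-t_1).\tag{2.2}$$
Without the perimeter term this holds for all Borel sets $W$. Hence
$$|\Omega(t_1)\setminus\Omega(t_2)|\le M(t_2-t_1).\tag{2.3}$$

For $0<b\le\pi/3$ define
$$m=\tan b,\qquad k=m-b,\qquad c=\frac bm,\qquad \mu_b=\frac{1-c}{\ln(1/c)},$$
$$T_b(h,M)=\frac{2M}{b}\,\ln\frac{1-c}{1-c\,e^{(1-c)h/M}}-\frac{2h}{m}\qquad\text{for }M>\mu_bh.$$
Notice that $T_b\to\infty$ as $M\downarrow\mu_bh$. We set $\mu=\mu_{\pi/3}=0.785789\ldots$, so that $M^\sharp=\mu\sqrt3/2$.

**Theorem 2.1 (convex islands).** *Let $V\subset\mathbb R^2$ be bounded, open and convex, with minimal width $h$. If an admissible motion satisfies $\Omega(0)=V$ and $\Omega(T)=\emptyset$, then*
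$$M>\mu h,\qquad T\ge T_{\pi/3}(h,M).$$
*If $V$ is not an equilateral triangle, then the last inequality is strict and $M^*(V)>\mu h$.*

**Theorem 2.2 (triangles).** *Let $V$ be an isosceles triangle with base angles $b\le\pi/3$ and height $h$ over its base. Then (EP) is solvable if and only if $M>\mu_bh$. In this case the minimum time is $T_b(h,M)$, and the motion in Section 3 is optimal.*

**Remark 2.1.** If $M>h$, a convex island can be swept by parallel chords of length at most $h$, moving with speed $M/h-1$. Therefore
$$\mu h\le M^*(V)\le h.$$
Both bounds are attained, the second one by a disc [BMS, Example 4.1].

By rescaling space, time and $M$, we assume from now on that $h=1$.

## 3. An eradication strategy for isosceles triangles

Let $M>\mu_b$. Equivalently, $z_1\doteq k/(mM)$ is smaller than $z^*\doteq\ln(1/c)$. Put $g(z)=e^z-1-z$, and for $z\in[0,z_1]$ define
$$\xi=\frac{Mm}{k}z,\qquad \ell=\frac{Mb}{k}(e^z-1),\qquad q=\xi-\ell,\qquad \tau=\frac{2M}{k}g(z)=2\Big(\frac\ell b-\frac\xi m\Big).$$
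A subscript $1$ denotes values at $z_1$; thus $\xi_1=1$. For $z>0$ one has
$$\frac{dq}{dz}=M-\ell>0,\qquad \frac{d\tau}{dz}=\frac{2\ell}b,\qquad \frac\ell\xi=c\,\frac{e^z-1}{z}<\mu_b.\tag{3.1}$$
We can therefore regard $\xi,\ell,\tau$ as increasing functions of $q\in[0,q_1]$. Set
$$\Phi(\xi,q)=\frac{\xi^2}m-\frac{(\xi-q)^2}{b},\qquad J=\int_0^{q_1}\tau\,dq.$$
For fixed $q$, the function $\Phi(\cdot,q)$ is concave, with maximum $q^2/k$ at $\xi=mq/k$. Differentiating in $z$, one checks that
$$(M-\ell(q))\,\tau(q)=\Phi(\xi(q),q)+\int_0^q\tau.\tag{3.2}$$

The following motion is the one of [BMS, Example 12.1], written for a general angle.

**Proposition 3.1.** *If $M>\mu_b$, the triangle $V=\{0<y<\min(mx,\,2-mx)\}$ can be cleared in time*
$$\tau_1+\frac2b\int_0^{\ell_1}\frac{p\,dp}{M-p}=T_b(1,M).\tag{3.3}$$

**Proof. 1.** Shift time so that $\Omega(0)$ is the left half of $V$. At time $t=\tau/2$, let $\Omega(t)$ consist of the points of $V$ within distance $\rho=\ell/b$ of the triangle $\{0\le y\le mx\le1-\xi\}$.

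Its relative boundary consists of a segment on the line $x=1/m+t$ and an arc of radius $\rho$ and opening $b$. The center of the arc is a base vertex of the triangle $V\cap\{y>1-\xi\}$. Its distance from the opposite side of this triangle is $\xi/\sin b$ if $b\le\pi/4$, and $2\xi\cos b$ otherwise. In both cases it exceeds $\xi/b>\rho$, so the arc stays in $V$.

On the segment, $\beta=-1$. Since $\dot\rho=1+\dot\xi/m$ and $\dot\xi=Mm/(k\rho)$, on the arc we have
$$1+\beta=\frac{M}{k\rho}(\cos\varphi+m\sin\varphi-1)\ge0,\qquad 0\le\varphi\le b.$$
The total effort is thus $M$.

**2.** At time $\tau_1/2$ the set is a sector with arc length $\ell_1<M$. We shrink it so that its arc length $p$ satisfies $\frac{d}{dt}(p^2/2b)=p-M$.

For negative times, let $\Omega(-t)$ be the mirror image of $V\setminus\Omega(t)$. This operation preserves (2.1), and the total duration is (3.3). ∎

**Lemma 3.1.** *If $b=\pi/3$, then $\tau_1<0.35$, $J<0.0166$, and $M\tau(q)\le2q^2$ for $q\le1/10$. If $0.98\le b\le\pi/3$, then $M\tau(q)\le3q^2$ for $q\le1/10$.*

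**Proof. 1.** Let $b=\pi/3$, so that $k=0.68485\ldots$ Then $\tau_1=2g(z_1)/(mz_1)\le2g(z^*)/(mz^*)<0.35$.

Set $z=z_1$ and $\chi=(2g-z^2)/z^2$. Comparing power series gives $g/z\ge3\chi/2$. Hence
$$J=\frac{2}{3z^2}\int_0^zg\,(k-bg')=\frac13\Big(k\chi-\frac{bg^2}{z^2}\Big)\le\frac13\Big(k\chi-\frac94b\chi^2\Big)\le\frac{k^2}{27b}<0.0166.$$

**2.** If $q\le1/10$, then $q/M=z-(b/k)g(z)<0.128$, because $M>\mu_b\ge\mu$. This function of $z$ increases on $[0,z^*]$.

For $b=\pi/3$ we deduce $z<0.15$. Then $g\le0.526z^2$ and $q\ge0.879Mz$. For $b\ge0.98$ we have $k>0.51$ and $b/k<1.92$, and we deduce $z<0.16$. Then $g\le0.528z^2$ and $q\ge0.837Mz$. Both claims follow from $M\tau=2M^2g/k$. ∎

## 4. Crossing times

Fix an admissible motion with $\Omega(0)=V$, $\Omega(T)=\emptyset$, and an open set $W\subseteq V$. Suppose that for each $p\in[0,\bar p]$ certain measurable subsets of $W$ are called **$p$-small**, and that the following holds.

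**(A)** *The empty set is $0$-small. A $p$-small set is $p'$-small for $p'>p$. If $P(E;W)\le p$, then $E$ or $W\setminus E$ is $p$-small.*

We call $[t_1,t_2]$, with $t_1\le t_2$, a **$p$-crossing** if both
$$E=W\setminus\Omega(t_1),\qquad F=W\cap\Omega(t_2)\tag{4.1}$$
are $p$-small. Let $\sigma_W(p)$ be the infimum of the lengths of $p$-crossings. This function is nonincreasing, and $\sigma_W(0)\le T$.

**Lemma 4.1.** *Every $p$-crossing satisfies*
$$M(t_2-t_1)\ge|W|-|E|-|F|+p\,\sigma_W(p)+\int_p^{\bar p}\sigma_W.\tag{4.2}$$

**Proof.** Let $p'\in[p,\bar p]$. Let $s_2$ be the infimum of the times in $[t_1,t_2]$ when $W\cap\Omega(t)$ is $p'$-small. Let $s_1$ be the supremum of the times in $[t_1,s_2]$ when $W\setminus\Omega(t)$ is $p'$-small.

The interval $[s_1,s_2]$ is a limit of $p'$-crossings, so $s_2-s_1\ge\sigma_W(p')$. By (A), we have $P(\Omega(t);W)>p'$ for $s_1<t<s_2$. The layer cake formula now gives
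$$\int_{t_1}^{t_2}P(\Omega(t);W)\,dt\ge p\,\sigma_W(p)+\int_p^{\bar p}\sigma_W,$$
and (2.2) completes the proof. ∎

## 5. Small sets in a three-cap domain

In Sections 5–7, $V$ is convex with minimal width $1$, and $b=\pi/3$.

### 5.1. The three-cap domain

We recall the classical construction behind Pál's inequality [P, YB]. Let a largest disc in $V$ have center $0$ and radius $r\le1/2$. Define $\psi\in[0,\pi/2[$ by $\cos\psi=r/(1-r)$.

Suppose $r<1/2$. Then there are three contact normals $n_1,n_2,n_3$ whose convex hull contains $0$ in its interior. Choose $x_i\in\overline V$ with $\langle x_i,-n_i\rangle\ge1-r$. The arc of unit vectors $\{n:\langle x_i,n\rangle>r\}$ contains $-n_i$ and none of the $n_j$. These three arcs are therefore disjoint. They contain the corresponding arcs, of length $2\psi$, for the points $v_i=(1-r)x_i/|x_i|$.

Let $C\subseteq V$ be the interior of the convex hull of the disc and $v_1,v_2,v_3$. It consists of the disc and three nonoverlapping caps. If $r=1/2$, let $C$ be the disc. Put
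$$\delta=\frac\pi3-\psi\ge0,\qquad \alpha=\frac\pi3+2\delta,\qquad\theta_0=\frac\pi3-4\delta,\qquad a=\tan\frac\psi2=\sqrt{1-2r}.$$
Each cap has vertex angle $\alpha$ and two straight edges of length $a$. If $\delta=0$, the $n_i$ are the normals of the equilateral triangle $C$, and hence $V=C$.

In a wedge of opening $\theta$ circumscribed about the disc, the region between the vertex and the disc has area $r^2\phi(\theta)$, where
$$\phi(\theta)=\cot\frac\theta2-\frac{\pi-\theta}2.$$
Thus $|C|=r^2(\pi+3\phi(\alpha))=3ra+3\delta r^2$. Its derivative with respect to $\delta$ is $3a^4+6\delta ra(1-r)$. Since $a>0.496$ for $\delta\le1/8$, we obtain
$$|C|\ge\frac1{\sqrt3}+0.18\min\{\delta,1/8\}.\tag{5.1}$$

### 5.2. Cuts and small sets

We shall use Dido's inequality in a wedge (see [LP]): a bounded subset of a wedge of opening $\theta\le\pi$, with relative perimeter $L$, has area at most $L^2/(2\theta)$.

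Assume first that $\delta\le1/4$. Let the *side* $S_j$ be the closed arc of $\partial C$ between the two vertices other than $v_j$. Let $N_j$ be the arc of its outer normals. The lengths of $N_1,N_2,N_3$ add up to $6\delta$. For $\{i,j,l\}=\{1,2,3\}$ define
$$U_i=\{x:\ \langle x,n\rangle<r\ \text{ for all }n\in N_j\cup N_l\}.$$
This is an unbounded convex set containing $C$. Its boundary consists of $S_j$ and $S_l$, each prolonged by a half-line.

A **cut** of $U_i$ is a simple polygonal curve $\gamma\subset U_i$ which is either closed or has both ends on $\partial U_i$. The ends may coincide. Its *region* $R_\gamma$ is the bounded component of $U_i\setminus\gamma$. It is a **corner cut** if it has ends which do not lie on one prolonged side.

Let $\gamma$ have length $L$. If it is a corner cut, the tangent lines to $\partial U_i$ at its ends form a wedge of opening $\theta\in[\theta_0,\alpha]$. The part of this wedge cut off by $\gamma$ has area $|R_\gamma|+r^2(\phi(\theta)-\phi(\alpha))$. Hence
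$$|R_\gamma|\le A(L)\doteq\max_{\theta_0\le\theta\le\alpha}\Big\{\frac{L^2}{2\theta}-r^2\big(\phi(\theta)-\phi(\alpha)\big)\Big\}.\tag{5.2}$$
Any other cut is closed, or gives a wedge of opening at least $\pi-6\delta\ge\alpha$. In that case
$$|R_\gamma|\le\frac{L^2}{2\pi-12\delta}\le A(L).\tag{5.3}$$

**Definition 5.1.** If $\delta\le1/4$, a set $E\subseteq C$ is $p$-small if, for every $\varepsilon>0$, there are finitely many cuts of total length less than $p+\varepsilon$ whose regions cover $E$ up to area $\varepsilon$. The cuts may belong to different $U_i$.

If $\delta>1/4$, then $r>0.411$. For $L<2r$ we set
$$A(L)=\sup_{0<\theta\le\pi}\Big\{\frac{L^2}{2\theta}-r^2\big(\phi(\theta)-3\phi(\alpha)\big)^+\Big\},$$
and for $p\le0.8$ we call $E$ $p$-small if $|E|\le A(p)$.

In both cases $A$ is increasing and convex, as a function of $L$ and of $L^2$, and $A(0)=0$. Thus $A$ is superadditive, and every $p$-small set has area at most $A(p)$. Assigning a small side to each short separation is analogous to the notion of a tangle in graph theory [RS].

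**Lemma 5.1.** *Property (A) holds on $C$.*

**Proof.** Only the last assertion needs a proof. Approximate $E$ in $L^1(C)$, with convergence of relative perimeters, by smooth sets [AFP, Remark 3.43] and then by polygons. We may thus assume that $\partial E\cap C$ consists of finitely many disjoint simple polygonal curves $\gamma$, each closed or with ends on $\partial C$.

If $\delta\le1/4$, each $\gamma$ is a cut of some $U_i$. The function $\mathbf 1_E+\sum_\gamma\mathbf 1_{R_\gamma}$ is a.e. constant modulo $2$ in $C$. Hence the regions cover either $E$ or $C\setminus E$, up to a null set.

If $\delta>1/4$, choose at the ends of each arc $\gamma$ supporting lines of $C$ tangent to the disc. Since $\gamma$ has length $L<2r$, they bound a wedge of opening $\theta\in\,]0,\pi]$. The bounded region cut from this wedge has area at least $r^2(\phi(\theta)-3\phi(\alpha))^+$ outside $C$. Its part $R_\gamma$ inside $C$ therefore has area at most $A(L)$. The same bound holds for closed curves. We conclude by the parity argument and superadditivity. ∎

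**Lemma 5.2.** *Let $G=1.1\,\delta^2$ if $\delta\le1/8$, and $G=0.017$ otherwise. Then*
$$|C|-2A(p)\ge\frac1{\sqrt3}-\frac{3p^2}\pi+G\qquad\text{for }0\le p\le\mu.\tag{5.4}$$

**Proof. 1.** By concavity in $p^2$, it suffices to check the endpoints. The case $p=0$ follows from (5.1). For $p=\mu$, note that
$$\Gamma\doteq\frac1{\sqrt3}-\frac{3\mu^2}\pi=-0.01228\ldots,\qquad \pi+2\phi(\theta)=\theta+2\cot\frac\theta2\ge\frac4\theta+\frac\theta2.$$
If $\delta>1/4$, then $\phi(\alpha)<0.227$, and
$$|C|-2A(\mu)\ge r^2\Big(\sqrt{2(4-\mu^2/r^2)}-3\phi(\alpha)\Big)>0.02.$$

**2.** If $\delta\le1/4$, then $|C|-2A(\mu)$ is the minimum over $[\theta_0,\alpha]$ of
$$f(\theta)=r^2\Big(\theta+2\cot\frac\theta2+\phi(\alpha)\Big)-\frac{\mu^2}\theta.$$
If $2r\ge\mu$, we have $f\ge r^2\phi(\alpha)>0.03$. Otherwise $\delta<0.19$ and $f'=\mu^2/\theta^2-r^2\cot^2(\theta/2)>0$. The minimum is then
$$f(\theta_0)=\frac{r^2B-\mu^2}{\theta_0},\qquad B\doteq\theta_0\Big(\theta_0+2\cot\frac{\theta_0}2+\phi(\alpha)\Big).$$

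**3.** Taylor's formula in $\delta$, with nonnegative remainders, gives
$$3r\ge1+\frac{2\delta}{\sqrt3}-\delta^2,\qquad \phi(\alpha)=\tan\psi-\psi\ge k-3\delta+4\sqrt3\,\delta^2-\frac{40}3\delta^3.$$
By the series of the cotangent, $(\theta^2+2\theta\cot(\theta/2)-4)/\theta^2$ is decreasing. At $\theta_0$ it is thus at least its value $0.66041\ldots$ at $\pi/3$. Consequently
$$9r^2\ge1+2.309\delta-0.67\delta^2-2.31\delta^3,\qquad \frac{B}{\pi\sqrt3}\ge1-2.098\delta+5.48\delta^2-7.66\delta^3.$$
On $[0,0.19]$ both polynomials are positive, and their product is at least
$$1+\delta\,(0.211-0.035\delta+0.6\delta^2)\ge1+0.21\delta.$$
It follows that
$$f(\theta_0)-\Gamma=\frac{r^2B-\pi/(3\sqrt3)+4\delta\Gamma}{\theta_0}\ge\frac{0.077\,\delta}{\theta_0}.$$
The last expression is at least $1.1\delta^2$, because $\delta\theta_0\le\pi^2/144$. It exceeds $0.017$ when $\delta\ge1/8$. ∎

## 6. Localization of two small sets

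In this section $\delta\le1/8$, and we put $w=1-3\delta^2$. The angle between $v_j$ and any $n\in N_j$ is at least $3\psi=\pi-3\delta$. Hence
$$r-\langle v_j,n\rangle\ge r+(1-r)\cos3\delta\ge w\qquad\text{for }n\in N_j.\tag{6.1}$$

A **window** is a set $C'=x_0+\lambda C\subseteq C$ with $\lambda>0$. Its **size** is $\lambda w$. Cuts and small sets in $C'$ are defined as before, using $U_i'=x_0+\lambda U_i\subseteq U_i$.

The next proposition is the main step. It reduces the size of the domain while preserving, for two sets at once, the difference $q$ between size and perimeter level.

**Proposition 6.1.** *Let $0<q<\xi\le w$ with $\xi-q<\mu\xi$, and let $E,F\subseteq C$ be $(w-q)$-small. Then at least one of the following holds.*

*(i) There is a window $C'$ of size $\xi'\ge\xi$ in which $E\cap C'$ and $F\cap C'$ are $(\xi'-q)$-small, and*
$$|C'|-|E\cap C'|-|F\cap C'|\ge\Phi(\xi,q).$$

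*(ii) One has $q\le1/10$ and $|C\setminus(E\cup F)|\ge2q^2$.*

By scaling, the same statement holds with any window in place of $C$, and its size in place of $w$.

**Proof. 1.** It suffices to treat sets $E,F$ covered by the regions of two finite families of cuts, each of total length at most $w-q$. Indeed, one applies this case to approximating covers, with $q_n\uparrow q$, and passes to a subsequence. Alternative (ii) is preserved in the limit. In alternative (i) the windows converge to some $C'$. The homotheties carrying them onto $C'$ tend to the identity, and transport the cuts to the required approximate covers in $C'$.

**2.** Given a window $C'$, replace each cut $\gamma$ of $U_i$ by the components of $\gamma\cap U_i'$. These are finitely many cuts of $U_i'$. Their regions cover $R_\gamma\cap U_i'$ up to a null set, by the parity argument and because $U_i'$ is unbounded. Their total length is lower semicontinuous in $(x_0,\lambda)$.

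Hence there is a smallest window of size $\xi'\ge\xi$ in which both families have length at most $\xi'-q$. After rescaling, we may assume that this window is $C$. We shall prove that either (ii) holds or
$$|C|-|E|-|F|\ge\Phi(\xi,q).\tag{6.2}$$

If $\xi=w$ or $q\ge kw/m$, then $w-q\le\mu$ and $\Phi(\xi,q)\le\Phi(w,q)$. In these cases (6.2) follows from (5.4). We thus assume $\xi<w$ and $q<kw/m$.

**3.** Say that a family *hits* $S_j$ if one of its cuts, of some $U_i$ with $i\ne j$, has an end on the prolonged side $S_j\subset\partial U_i$. We claim that no side is hit by both families.

Otherwise, contract $C$ about $v_j$ by the factor $1-\varepsilon$. The size decreases by $\varepsilon w$. By (6.1), every tangent line to $S_j$ moves inward by at least $\varepsilon w$. For small $\varepsilon$, each family therefore loses length at least $\varepsilon w$. This contradicts minimality.

One family, say that of $F$, thus hits at most one side and has no corner cut. By (5.2) and (5.3),
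$$|E|\le A(w-q),\qquad |F|\le\frac{(w-q)^2}{2\pi-12\delta}<0.21.\tag{6.3}$$
We also record two consequences of (5.1), (5.2) and (5.4):
$$|C|-A(\mu)>0.282,\qquad A(L)-A(\mu)\le\frac{L^2-\mu^2}{2\theta_0}\quad\text{for }L\ge\mu.\tag{6.4}$$

**4.** Suppose $q\ge1/10$. The function
$$q\mapsto|C|-A(w-q)-\frac{(w-q)^2}{2\pi-12\delta}-\frac{q^2}k\tag{6.5}$$
is concave. It is nonnegative at $q=kw/m$, by (5.3), (5.4) and the identity $q^2/k=\Phi(w,q)$ at that point.

At $q=1/10$, the number $L=w-q>\mu$ satisfies $L^2\le0.81-5.25\delta^2$. This gives
$$\frac{L^2-\mu^2}{2\theta_0}\le0.11,\qquad\frac{L^2}{2\pi-12\delta}\le0.156,$$
since each inequality reduces to a quadratic in $\delta$ with negative discriminant. By (6.4), the value of (6.5) at $1/10$ exceeds $0.282-0.11-0.156-0.015>0$.

Hence (6.5) is nonnegative on $[1/10,\,kw/m]$. Since $\Phi(\xi,q)\le q^2/k$, we obtain (6.2).

**5.** From now on $q<1/10$, and we prove (ii). For $L\le0.2$, the expression in braces in (5.2) increases with $\theta$. Thus $A(L)=L^2/(2\alpha)\le L^2/2$ in this range.

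Let $w-u$ be the largest length of a cut in the family of $E$, with $u=w$ if there is none. Then $u\ge q$, and the other cuts have total length at most $u-q$.

If $u\ge0.2$, the convexity of $A$ and (6.4) give
$$|E|\le A(w-0.2)+A(0.2)\le A(\mu)+0.041.$$
If $u<0.2$ and the longest cut is not a corner cut, then $|E|\le0.21+0.02$. In both cases $|C|-|E|-|F|>0.03>2q^2$.

**6.** It remains to consider the case where $u<0.2$ and the longest cut $\gamma$ is a corner cut, say of $U_3$. The family of $F$ can then hit only $S_3$. Choose coordinates $(x,y)$ with $v_1,v_2$ on the line $y=0$ and $v_3$ above it. Set
$$y_0=\frac{u}{2\cos\psi}<0.2,\qquad Z=C\cap\{0<y<y_0\}.$$
We shall show that $E$ and $F$ leave enough of $Z$ uncovered.

Let $2\eta\in[0,6\delta]$ be the length of $N_3$. Since $y_0<a\sin\psi$, the set $Z$ is a trapezoid with base $2(1-r)\sin(\psi+\eta)$ and acute base angles $\alpha-\eta\ge\psi$. Its area increases with $\eta$, because $2(1-r)\cos\alpha\,\sin^2\psi>0.21>y_0$. Therefore
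$$|Z|\ge y_0(2a-y_0\cot\alpha).\tag{6.6}$$

Consider the wedge formed by the tangent lines to $\partial U_3$ at the ends of $\gamma$. On this wedge, the sum $d$ of the distances from the two lines is affine, with $|\nabla d|\le2\sin(\alpha/2)=2\cos\psi$. We have $d\le w-u$ on $\gamma$. The same holds on $R_\gamma$, which lies in the closed convex hull of $\gamma$ and the vertex of the wedge.

By (6.1), $d\ge w$ at $v_1$ and $v_2$. Every point of $Z$ is at distance less than $y_0$ from the segment $[v_1,v_2]$, so $d>w-u$ on $Z$. Thus $R_\gamma$ misses $Z$, and
$$|E\cap Z|\le A(u-q)\le\tfrac12(u-q)^2.\tag{6.7}$$

**7.** To estimate $F$, let $H\supset C$ be the convex region bounded by $S_3$ prolonged in both directions. The union of the regions covering $F$, intersected with $H$, has perimeter at most $w-q$ in $H$.

At $v_1$ and at $v_2$, remove from this set the quadrant bounded by the prolongation of $S_3$ and its inner normal. This does not increase the perimeter in $H$, by the divergence theorem for the constant unit field along the prolongation. The quadrants miss $C$, because $\alpha<\pi/2$. We obtain a bounded set $F'\supseteq F$ with $P(F';\{y>0\})\le w-q$.

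Let $Y\subseteq\,]0,y_0[$ be the set of heights where the horizontal section of $F'$ has positive length. Call $s$ its measure; we may assume $s>0$. Define $\omega(y)=\mathcal L^1(Y\cap\,]0,y[)/s$. The outer normal $(n_x,n_y)$ of $F'$ satisfies
$$1\ge\omega\,n_y+\sqrt{1-\omega^2}\,|n_x|.$$
Integrate over $\partial^*F'\cap\{y>0\}$, using the divergence theorem for the first term and slicing for the second. The result is
$$w-q\ge\frac{|F'\cap\{0<y<y_0\}|}{s}+2\int_Y\sqrt{1-\omega^2}\,dy\ge\frac{|F\cap Z|}{s}+\frac{\pi s}2.$$
Since $s\le y_0<(w-q)/\pi$, it follows that
$$|F\cap Z|\le y_0\Big(w-q-\frac\pi2y_0\Big).\tag{6.8}$$

**8.** Combining (6.6)–(6.8), we find
$$|Z\setminus(E\cup F)|\ge y_0(2a-w+q)+\Big(\frac\pi2-\cot\alpha\Big)y_0^2-\frac{(u-q)^2}2.$$
For $0\le\delta\le1/8$ one has
$$2a-w\ge0.04\ge0.4q,\qquad y_0\ge0.82u,\qquad \frac\pi2-\cot\alpha\ge1.76(1-\cos\alpha)=0.88(2\cos\psi)^2.$$
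The first two bounds follow by monotonicity from the values at $\delta=1/8$. The third follows by concavity in $\alpha$ from the values at the endpoints. Since $u\ge q$, we conclude that
$$|Z\setminus(E\cup F)|\ge(0.82\cdot1.4+0.88)\,q^2\ge2q^2.\qquad∎$$

## 7. Proof of Theorem 2.1

Consider an eradication strategy of duration $T$. Assume first that $M>\mu$, and use the functions of Section 3.

**1.** Suppose $\delta\le1/8$. For $0<q\le w-\ell_1$ one has $\xi(q)=q+\ell(q)\le w$. We can thus define
$$\Sigma(q)=\inf\big\{\sigma_{C'}(\xi'-q):\ C'\text{ is a window of size }\xi'\ge\xi(q)\big\}.$$
This function is bounded and nondecreasing. We claim that
$$\Sigma(q)\ge\tau(q).\tag{7.1}$$

Take a $(\xi'-q)$-crossing $[t_1,t_2]$ in one of these windows. By (3.1), Proposition 6.1 applies to the sets (4.1), with $\xi=\xi(q)$.

In alternative (ii), inequality (2.3) and Lemma 3.1 give $t_2-t_1\ge2q^2/M\ge\tau(q)$.

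In alternative (i), the same interval is a $(\xi''-q)$-crossing in a window of size $\xi''\ge\xi(q)$. This window competes in the definition of $\Sigma(q')$ for every $q'\le q$. Lemma 4.1, with $\bar p=\xi''$, yields
$$M(t_2-t_1)\ge\Phi(\xi(q),q)+\ell(q)\Sigma(q)+\int_0^q\Sigma.$$

Taking the infimum, we see that either $\Sigma(q)\ge\tau(q)$, or
$$(M-\ell(q))\,\Sigma(q)\ge\Phi(\xi(q),q)+\int_0^q\Sigma.$$
In both cases, comparison with (3.2) gives
$$(M-\ell_1)\,(\tau-\Sigma)^+(q)\le\int_0^q(\tau-\Sigma)^+.$$
Gronwall's lemma proves (7.1).

**2.** Write $\sigma=\sigma_C$. Set $\bar p=w$ and $\varepsilon=0.05\,\delta^2$ if $\delta\le1/8$. Otherwise set $\bar p=0.8$ and $\varepsilon=0.0004$. Then
$$G+\int_p^{\bar p}\sigma\ge J+\varepsilon-0.35\,(p-\ell_1)\qquad\text{for }\ell_1\le p\le0.8.\tag{7.2}$$
For $\delta>1/8$ this follows from $J<0.0166$. For $\delta\le1/8$ it follows from (7.1), which gives
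$$\int_p^w\sigma\ge\int_0^{w-p}\tau\ge J-\tau_1\,(3\delta^2+p-\ell_1).$$

**3.** Taking the infimum in (4.2), with $W=C$, we obtain
$$(M-p)\,\sigma(p)\ge|C|-2A(p)+\int_p^{\bar p}\sigma.\tag{7.3}$$
Recall that $\ell_1<\mu$. For $p\in[0,\ell_1]$, inequalities (5.4), (7.2) and (7.3) imply
$$(M-p)\,\sigma(p)\ge\frac1m-\frac{p^2}b+J+\varepsilon+\int_p^{\ell_1}\sigma.$$
By (3.2) at $q_1$, the corresponding equation is solved by
$$\bar\sigma(p)=\tau_1+\frac{\varepsilon}{M-\ell_1}+\frac2b\int_p^{\ell_1}\frac{s\,ds}{M-s}.$$
Gronwall's lemma gives $\sigma\ge\bar\sigma$. In view of (3.3),
$$T\ge\sigma(0)\ge T_{\pi/3}(1,M)+\frac{\varepsilon}{M-\ell_1}.\tag{7.4}$$
Here $\varepsilon>0$ unless $V$ is an equilateral triangle.

**4.** A strategy admissible for some $M\le\mu$ is also admissible for every $M'>\mu$. Letting $M'\downarrow\mu$ in (7.4) gives a contradiction. Hence $M>\mu$ is necessary.

Finally, let $\delta>0$, and suppose that eradication is possible for every $M\in\,]\mu,0.8]$. Use (7.3) and (7.2) at $p=M$, together with (5.4) at $p=\ell_1$ and (3.2). This gives
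$$0\ge(M-\ell_1)(\tau_1-0.35)+\varepsilon-2\big(A(M)-A(\ell_1)\big).$$
As $M\downarrow\mu$ we have $\ell_1\to\mu$, so the right-hand side tends to $\varepsilon>0$. This contradiction shows that $M^*(V)>\mu$. ∎

## 8. Proof of Theorem 2.2

By Proposition 3.1, only the lower bounds are needed. For $b=\pi/3$ they are contained in Theorem 2.1. Let $b<\pi/3$.

**1.** Take $C=V$ and $w=1$, and let $U_1,U_2,U_3$ be the wedges at the vertices. Define cuts and small sets as in the first part of Definition 5.1. The proof of (A) is unchanged.

All angles are at least $b$, so (5.2) holds with $A(L)=L^2/(2b)$. The bound (5.3) holds with $\delta=0$. All altitudes are at least $1$, which replaces (6.1). In place of (5.4) we have, for all $p$,
$$|C|-2A(p)=\frac1m-\frac{p^2}b.$$

**2.** We claim that Proposition 6.1 holds with $\mu_b$ in place of $\mu$, and with (ii) replaced by
$$b\ge0.98,\qquad q\le1/10,\qquad |C\setminus(E\cup F)|\ge3q^2.\tag{8.1}$$
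Steps 1–3 of its proof carry over, and (6.4) is not needed. The concave function (6.5) becomes
$$\frac1m-(1-q)^2\Big(\frac1{2b}+\frac1{2\pi}\Big)-\frac{q^2}k,$$
and it is nonnegative at $q=k/m$. Its value at $q=0$ decreases with $b$ and is positive for $b=0.98$. Hence alternative (i) always holds when $b\le0.98$.

**3.** Let $0.98<b<\pi/3$. At $q=1/10$ the same function exceeds $0.577-0.81\cdot0.67-0.02>0$. We may thus assume $q<1/10$.

In the cases of step 5 we now have $|E|\le0.347$ and $|F|\le0.16$. The uncovered area is at least $0.07>3q^2$.

In steps 6 and 7, take $y_0=u/1.115$. All angles lie in $[0.98,\,\pi-1.96]$, and all sides have length at least $2/\sqrt3$. Hence $|\nabla d|<1.115$ and $|Z|\ge y_0(2/\sqrt3-0.671y_0)$. Moreover $|E\cap Z|\le0.511(u-q)^2$, and (6.8) is unchanged. Therefore
$$|Z\setminus(E\cup F)|\ge y_0(0.1547+q)+0.899y_0^2-0.511(u-q)^2\ge\Big(\frac{2.547}{1.115}+\frac{0.899}{1.115^2}\Big)q^2\ge3q^2.$$
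This proves the claim.

**4.** Let $M>\mu_b$. By (8.1) and the last assertion of Lemma 3.1, the proof of (7.1) applies. It gives $\int_{\ell_1}^1\sigma\ge J$. Step 3 of Section 7, with $\varepsilon=0$ and $\bar p=1$, then yields $T\ge T_b(1,M)$. Since $T_b\to\infty$ as $M\downarrow\mu_b$, eradication is impossible for $M\le\mu_b$. ∎

## 9. Concluding remarks

For the triangles in Theorem 2.2, a shortest bisecting curve is an arc centered at a base vertex. Thus $\kappa(V)=h\sqrt c$ is the geometric mean of $h$ and $ch$, while $M^*(V)$ is their logarithmic mean. For the equilateral triangle with unit sides,
$$\kappa(V)\approx0.6734\;<\;M^*(V)\approx0.6805\;<\;K(V)\approx0.8660.$$
(The value $0.643$ in [BMS, Example 3.1] is the radius of the bisecting arc, rather than its length.) Neither static invariant gives the threshold.

We have not addressed the uniqueness of the optimal motion, up to symmetries. The exact threshold of a general triangle also remains open. In that case one expects the uncontrolled part of the boundary to be curved, as discussed in [BMS, Sections 14–16].

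## References

[AAR] B. Adams, H. Adams and C. Roberts, Sweeping costs of planar domains, arXiv:1612.03540.

[AFP] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[BBC] S. Bianchini, A. Bressan and M. T. Chiri, Optimal solutions for a class of set-valued evolution problems, preprint, 2023, cvgmt paper 6117.

[Bo] B. Bogosel, Shape optimization under minimal width and constant width constraints, arXiv:2610.36382.

[Br] A. Bressan, Results and open questions on the boundary control of moving sets, arXiv:2502.06050.

[BCS] A. Bressan, M. T. Chiri and N. Salehi, Optimal control of moving sets, *J. Differential Equations* **361** (2023), 97–137.

[BMS] A. Bressan, E. M. Marchini and V. Staicu, Optimally controlled moving sets with geographical constraints, *Milan J. Math.* **93** (2025), 263–329. Citations refer to arXiv:2502.05968.

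[FLS] I. Ftouhi, I. Lucardesi and G. Saracco, A reverse isoperimetric inequality for the Cheeger constant under width constraint, arXiv:2504.18848.

[LP] P.-L. Lions and F. Pacella, Isoperimetric inequalities for convex cones, *Proc. Amer. Math. Soc.* **109** (1990), 477–485.

[P] J. Pál, Ein Minimumproblem für Ovale, *Math. Ann.* **83** (1921), 311–319.

[RS] N. Robertson and P. D. Seymour, Graph minors X. Obstructions to tree-decomposition, *J. Combin. Theory Ser. B* **52** (1991), 153–190.

[YB] I. M. Yaglom and V. G. Boltyanskii, *Convex Figures*, Holt, Rinehart and Winston, 1961.
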